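# Optimal Methods for Parametric Optimization via Proximal Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many oracle calls are needed to compute a path of $\epsilon$-stationary points of a convex family $f+\lambda\Omega$. For functions with Lipschitz Hessians, Liu and Grigas proved a bound of order $\tau/\epsilon$, where $\tau$ measures the conditioning. We give a bisection method whose complexity is of order $\min\{\tau^{1/2}\epsilon^{-1/2},\ \tau^{1/14}\epsilon^{-5/7},\ \epsilon^{-6/7}\}$. The last bound holds without strong convexity. We prove that all three regimes are optimal for deterministic algorithms, up to constant factors, on parameter ranges of constant logarithmic length. Both results extend to every higher order of smoothness. We also give a gradient-only variant whose complexity does not depend on $\tau$.

## 1. Introduction

Tuning a regularization weight, or tracing the trade-off between two objectives, requires solving an optimization problem at every value of a parameter. We consider the family

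$$P(\lambda):\quad \min_{x\in\mathbb R^p}\ \{F_\lambda(x):=f(x)+\lambda\Omega(x)\},\qquad \lambda\in\Lambda:=[\lambda_{\min},\lambda_{\max}],$$

where $0<\lambda_{\min}<\lambda_{\max}$, $f$ is $\mu$-strongly convex, and $\Omega$ is $\sigma$-strongly convex. Following Liu and Grigas [15], we call $\hat x:\Lambda\to\mathbb R^p$ an *$\epsilon$-accurate solution path* if $\|\nabla F_\lambda(\hat x(\lambda))\|\le\epsilon$ for all $\lambda\in\Lambda$.

Liu and Grigas compute such a path by discretizing a differential equation. They assume that $\sigma>0$, that the gradients and Hessians are $L$-Lipschitz, and that the gradients are bounded by $G$ on a level set of $f$. Given $x_0$ with $\|\nabla F_{\lambda_{\max}}(x_0)\|\le\epsilon/4$, their main theorem [15, Theorem 3.3] bounds the number of gradient and Hessian evaluations by

$$K_{\rm E}=\left\lceil\max\left\{2T,\ \frac{\sqrt{LG}\,\tau T}{\sqrt3},\ \frac{4\tau L\Delta T}{\epsilon},\ \frac{2\sqrt L(\tau G+1)T}{\sqrt\epsilon}\right\}\right\rceil .$$

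Here $T=\log(\lambda_{\max}/\lambda_{\min})$, $\tau=\max_{\lambda\in\Lambda}\frac{1+\lambda}{\mu+\lambda\sigma}$, and $\Delta$ bounds $f(x_0)-\inf f$.

This bound grows linearly in $1/\epsilon$, and it diverges as the strong convexity vanishes. How much of this growth belongs to the problem itself? We answer the question by determining the joint dependence on accuracy and conditioning.

### 1.1. Contributions

Our first contribution is an algorithm. Let $J=\lceil T\rceil$ and $\bar L=L(1+\lambda_{\max})$. If the Hessians are $L$-Lipschitz, it returns an $\epsilon$-accurate path after

$$O\left(J+\min\left\{\Big(\frac{\tau L\Delta T}{\epsilon}\Big)^{1/2},\ \ \frac{(\tau L)^{1/14}\bar L^{3/14}(\Delta T)^{1/2}}{\epsilon^{5/7}},\ \ \frac{J^{3/7}(\bar L\Delta^2)^{2/7}}{\epsilon^{6/7}}\right\}\right)\tag{1.1}$$

calls to a second-order oracle, with an absolute implied constant. This is $O(T+\sqrt{K_{\rm E}})$ for all parameter values. We do not need $\sigma>0$, Lipschitz gradients, or the bound $G$.

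Our second contribution is a matching lower bound. For example, take $\Lambda=[1,3]$, $L=\Delta=1$, $\mu=0$ and $\sigma\le1$. The optimal deterministic complexity is then as follows.

| Accuracy | Leading term in [15] | Optimal complexity |
|---|---|---|
| $\epsilon\le\sigma^2$ | $\sigma^{-1}\epsilon^{-1}$ | $\Theta(\sigma^{-1/2}\epsilon^{-1/2})$ |
| $\sigma^2\le\epsilon\le\sigma^{1/2}$ | $\sigma^{-1}\epsilon^{-1}$ | $\Theta(\sigma^{-1/14}\epsilon^{-5/7})$ |
| $\sigma^{1/2}\le\epsilon\ll1$ | $\sigma^{-1}\epsilon^{-1}$ | $\Theta(\epsilon^{-6/7})$ |

For arbitrary $T\ge1$, the upper and lower bounds differ by at most a factor $O(\sqrt T)$ and an additive $O(T)$. We prove both for every order of smoothness $q\ge2$.

Our third contribution is a variant that uses no Hessians and makes $\tilde O(J+\sqrt{\bar L\Delta T}/\epsilon)$ first-order calls.

### 1.2. Related Literature

**Path methods and comparison of results.** The closest work is [15]. It also obtains $O(\epsilon^{-1/2})$ Hessian evaluations with a trapezoid scheme, under the further assumptions of Lipschitz third derivatives and $\sigma\ge1$. Grid methods are analyzed in [9, 17]. For $\Omega=\frac12\|\cdot\|^2$, Zhu and Liu [20] reach objective error $\delta$ in $O(\delta^{-1/2})$ Newton steps, which corresponds to $O(1/\epsilon)$ here.

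Dong, Grigas and Gupta [7] obtain fast rates, with problem-dependent constants, when the path has a derivative of order at least two with bounded variation. A Lipschitz Hessian does not guarantee this. For a fixed strongly convex problem, the exponent $1/2$ is what one expects from predictor–corrector continuation [2]. To our knowledge, the other two regimes for paths and the joint lower bound are new.

**Single problems.** Our subroutine uses the optimal tensor method of Kovalev and Gasnikov [13]; see also [6]. Its pattern of regularizing, restarting and ending with a tensor step is that of Dvurechensky et al. [8]. They find one $\epsilon$-stationary point in $\tilde O(\epsilon^{-6/7})$ second-order calls, nearly matching a lower bound in [10]. By (1.1), an entire path is available at that rate. Increasing the regularization across scales is an idea from accumulative regularization [12, 14]. Bisecting a parameter interval is classical in sandwich approximation [5].

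**Lower bounds.** Higher-order lower bounds for one problem appear in [1, 3]. We use Nemirovski's shifted maximum of linear functions with local smoothing [1, 11]. Dimension-free smoothing by product kernels appears in [4, 16], and our derivative estimate follows [16]. Our addition is a convex coupling of many such functions along the path, under which one query makes progress on at most six of them.

### 1.3. Organization

Section 2 introduces the gap of a path segment. Section 3 presents the algorithm and its analysis. Section 4 proves the lower bound, and Section 5 gives the gradient-only variant.

### 1.4. Notation

Norms are Euclidean or induced by the Euclidean norm, unless a subscript indicates otherwise. We write $[n]=\{1,\dots,n\}$ and $\log_+=\max\{\log,0\}$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $q$. For $q\ge2$ we put

$$\alpha=\frac{q-1}{3q+1},\qquad\beta=\frac{2q}{3q+1},\qquad\text{so that }\ 0<\alpha<\tfrac12<\beta<1\ \text{ and }\ 2\alpha\le\beta .$$

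One *oracle call* returns the values and the derivatives up to order $q$ of $f$ and $\Omega$ at one point. An output path must be computable at every $\lambda$ without further calls.

## 2. Gap Characterization of Path Segments

We reparameterize by $\theta=1/\lambda$ and set $\Psi_\theta=\theta f+\Omega$. The accuracy requirement becomes $\|\nabla\Psi_\theta(\hat x(1/\theta))\|\le\theta\epsilon$.

A *node* is a pair $(\theta,y)$, and its *residual* is $\nabla\Psi_\theta(y)$. A *segment* $S$ consists of two nodes $(a,c)$ and $(b,c')$ with $0<a<b$. Let $g(\theta)$ be the affine interpolation of their residuals. Define

$$\Phi_\theta=\Psi_\theta-\langle g(\theta),\cdot\rangle,\qquad \operatorname{gap}(S)=(b-a)\big(f(c)-f(c')\big)+\langle g(b)-g(a),\,c'-c\rangle .$$

The gap can be computed from oracle calls at $c$ and $c'$.

**Lemma 2.1.** *Let $f$ and $\Omega$ be convex and differentiable.*

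*(i) We have $\operatorname{gap}(S)\ge0$. Moreover, $\Phi_\theta(x)-\inf\Phi_\theta\le\operatorname{gap}(S)$ for all $\theta\in[a,b]$ and $x\in[c,c']$.*

*(ii) Let $\bar\theta=(a+b)/2$ and $\bar c=(c+c')/2$. If a node $(\bar\theta,y)$ splits $S$ into $S_1$ and $S_2$, then*

$$\operatorname{gap}(S_1)+\operatorname{gap}(S_2)=\tfrac12\operatorname{gap}(S)+2\langle\nabla\Phi_{\bar\theta}(y),\,y-\bar c\rangle .$$

*Proof.* By construction, $c$ minimizes $\Phi_a$ and $c'$ minimizes $\Phi_b$. Also,

$$\operatorname{gap}(S)=[\Phi_a(c')-\Phi_a(c)]+[\Phi_b(c)-\Phi_b(c')],$$

and both brackets are nonnegative. By convexity, every $x\in[c,c']$ is within $\operatorname{gap}(S)$ of optimal for both $\Phi_a$ and $\Phi_b$. Since $\Phi_\theta$ is a convex combination of these two functions, (i) follows.

For (ii), put $v=\nabla\Phi_{\bar\theta}(y)$ and $u=(g(b)-g(a))/2$. The new residual is $g(\bar\theta)+v$, so the two gaps sum to

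$$\tfrac{b-a}2\big(f(c)-f(c')\big)+\langle u+v,y-c\rangle+\langle u-v,c'-y\rangle .$$

Collecting the terms in $u$ and in $v$ gives the identity. ∎

If $y$ is a proximal point of $\Phi_{\bar\theta}$ centered at $\bar c$, the inner product in (ii) is nonpositive. The total gap then halves, even when $y$ is far from the exact path. We can therefore regularize as strongly as the residual tolerance allows.

## 3. Proximal Bisection and Complexity Analysis

The algorithm divides the parameter range into $J$ blocks. It uses two subroutines, Prox and Bisect, which are defined in Sections 3.1 and 3.2.

**Algorithm 3.1 (Proximal bisection).** Set $a_j=e^{jT/J}/\lambda_{\max}$ and $c_0=x_0$. For $j=0,\dots,J-1$:

1. Set $M=L(1+a_{j+1})$, $s=\mu a_j+\sigma$, $\eta=a_j\epsilon/13$ and $\bar\Gamma=(a_{j+1}-a_j)\Delta/J$.
2. Let $\psi=\Psi_{a_{j+1}}-\langle\nabla\Psi_{a_j}(c_j),\cdot\rangle$. Run $\operatorname{Prox}(\psi,c_j,\Gamma',\frac12)$ for $\Gamma'=\bar\Gamma,2\bar\Gamma,4\bar\Gamma,\dots$ until a run succeeds. Call its output $c_{j+1}$.
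3. Apply Bisect to the segment with nodes $(a_j,c_j)$ and $(a_{j+1},c_{j+1})$. This defines $\hat x(1/\theta)$ for $\theta\in[a_j,a_{j+1}]$.

**Assumption 3.1.** The functions $f$ and $\Omega$ are $\mu$- and $\sigma$-strongly convex, with $\mu,\sigma\ge0$, and their $q$-th derivatives are $L$-Lipschitz. The initial point satisfies $\|\nabla F_{\lambda_{\max}}(x_0)\|\le\epsilon/4$ and $f(x_0)-\inf f\le\Delta$. The numbers $\mu,\sigma$ and $L,\Delta,\epsilon>0$ are known.

The complexity is described by the function

$$\mathcal N(M,s,\Gamma,\epsilon)=\min\left\{\sqrt{\frac\Gamma s}\Big(\frac M\epsilon\Big)^{\frac1q},\ \ \frac{\sqrt{\Gamma s}}{\epsilon}\Big(\frac{M\epsilon^{q-1}}{s^q}\Big)^{\frac2{3q+1}},\ \ \Big(\frac{M\Gamma^q}{\epsilon^{q+1}}\Big)^{\frac2{3q+1}}\right\},$$

where the first two terms are $+\infty$ if $s=0$. Scaling all four arguments by a common factor leaves $\mathcal N$ unchanged. Changing them by bounded factors changes $\mathcal N$ by a bounded factor. Multiplying $\Gamma$ by $t\ge1$ multiplies $\mathcal N$ by a factor in $[t^{1/2},t^\beta]$.

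**Theorem 3.2.** *Let Assumption 3.1 hold with $q\ge2$. Algorithm 3.1 returns an $\epsilon$-accurate solution path, and its number of oracle calls $N$ satisfies*

$$N\lesssim J\Big(1+\max_{\lambda\in\Lambda}\mathcal N\big(L(1+\lambda),\ \mu+\lambda\sigma,\ \Delta T/J^2,\ \epsilon\big)\Big).$$

*In particular, (1.1) holds for $q=2$.*

**Remark 3.3.** The theorem counts oracle calls, not arithmetic operations. Unlike the Euler scheme of [15], the algorithm uses function values, and its output is not piecewise linear. It stores at most $N$ Taylor models, and evaluating $\hat x(\lambda)$ means minimizing one regularized model. For $q=2$ this is a cubic Newton step on stored data.

In Sections 3.1 and 3.2, the numbers $M,s,\eta$ are fixed. We call a function *admissible* if it is $s$-strongly convex and its $q$-th derivative is $M$-Lipschitz. We put

$$r=(\eta/M)^{1/q},\qquad\Gamma_{\rm leaf}=\tfrac14(\eta r+sr^2),\qquad \mathcal N(\Gamma)=\mathcal N(M,s,\Gamma,\eta).$$

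### 3.1. Proximal Update Scheme

Let $\operatorname{Step}(\psi,c)$ be the tensor step of [19]. It minimizes the order-$q$ Taylor polynomial of $\psi$ at $c$ plus $\frac{qM}{(q+1)!}\|\cdot-c\|^{q+1}$.

**Lemma 3.4.** *If $\psi$ is admissible and $\psi(c)-\inf\psi\le\Gamma_{\rm leaf}$, then $y=\operatorname{Step}(\psi,c)$ satisfies $\|\nabla\psi(y)\|\le\eta$.*

*Proof.* Let $d=y-c$. Optimality of $y$ and Taylor's theorem give

$$\Big\|\nabla\psi(y)+\tfrac{qM}{q!}\|d\|^{q-1}d\Big\|\le\tfrac M{q!}\|d\|^q .$$

Hence $\|\nabla\psi(y)\|\le\frac{q+1}{q!}M\|d\|^q\le\frac32M\|d\|^q$, and

$$-\langle\nabla\psi(y),d\rangle\ge\tfrac{q-1}{q!}M\|d\|^{q+1}\ge\tfrac13\|\nabla\psi(y)\|\,\|d\|.$$

If $\|\nabla\psi(y)\|>\eta$, then $\|d\|>\sqrt{2/3}\,r$. Strong convexity gives $\psi(c)-\psi(y)\ge\frac13\eta\|d\|+\frac s2\|d\|^2>\Gamma_{\rm leaf}$, a contradiction. ∎

We use the following published result.

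**Lemma 3.5** ([13, Theorem 5]). *Let $q\ge2$, and let $\psi$ be convex with $M$-Lipschitz $q$-th derivative. Given a point within a known distance $R$ of a minimizer, a deterministic method finds a point with objective error at most $\delta$ in $\lesssim1+(MR^{q+1}/\delta)^{2/(3q+1)}$ oracle calls.*

**Algorithm 3.2** ($\operatorname{Prox}(\psi,c,\Gamma,w)$, for $\Gamma>0$ and $0<w\le\frac12$).

1. Set $\rho=(w\eta)^2/\Gamma$, $\psi_\rho=\psi+\frac\rho2\|\cdot-c\|^2$, $R_i=2^{-i}\sqrt{2\Gamma/(s+\rho)}$ and $y_0=c$.
2. For $i=0,1,\dots$, obtain $y_{i+1}$ by applying Lemma 3.5 to $\psi_\rho$ from $y_i$, with radius $R_i$ and accuracy $(s+\rho)R_i^2/8$. If the method exceeds its stated number of calls, abort it and set $y_{i+1}=y_i$. Stop after the first $i$ with $R_i\le wr$.
3. Output $y=\operatorname{Step}(\psi_\rho,y_{i+1})$ and call the oracle at $y$. The run *succeeds* if $\|\nabla\psi_\rho(y)\|\le w^2\eta$ and $\|\nabla\psi(y)\|\le3w\eta$.

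To state its cost, define

$$R(\Gamma)=\min\Big\{\sqrt{\Gamma/s},\ \Gamma/\eta\Big\},\qquad B(\Gamma)=1+\log_+\frac{R(\Gamma)}r+\Big(\frac{MR(\Gamma)^{q+1}}\Gamma\Big)^{\frac2{3q+1}} .$$

**Lemma 3.6.** *Let $\psi$ be admissible.*

*(i) If $\psi(c)-\min\psi_\rho\le\Gamma$, the run succeeds.*

*(ii) A successful run satisfies $\langle\nabla\psi(y),y-c\rangle\le w^2\Gamma/4$ and $\psi(y)\le\min\psi_\rho+w^2\Gamma/2$.*

*(iii) Every run makes $\lesssim B(\Gamma)/w$ calls.*

*Proof.* (i) Let $x^*$ minimize $\psi_\rho$, which is $(s+\rho)$-strongly convex. The hypothesis gives $\|c-x^*\|\le R_0$, and induction gives $\|y_i-x^*\|\le R_i$. The last iterate has objective error at most $(s+\rho)(wr)^2/8$, and $wr\le(w^2\eta/M)^{1/q}$. Lemma 3.4, with $s+\rho$ and $w^2\eta$ in place of $s$ and $\eta$, therefore gives $\|\nabla\psi_\rho(y)\|\le w^2\eta$. Thus $\rho\|y-x^*\|\le w^2\eta$, and

$$\|\nabla\psi(y)\|\le w^2\eta+\rho\|y-x^*\|+\rho R_0\le2w^2\eta+\sqrt2\,w\eta\le3w\eta .$$

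(ii) We have $\langle\nabla\psi(y),y-c\rangle\le w^2\eta\|y-c\|-\rho\|y-c\|^2\le w^4\eta^2/(4\rho)$. Strong convexity gives $\psi(y)\le\psi_\rho(y)\le\min\psi_\rho+w^4\eta^2/(2\rho)$. Now substitute the value of $\rho$.

(iii) Summing the costs of the stages gives

$$\lesssim1+\log_+\frac{R_0}{wr}+\Big(\frac{MR_0^{q-1}}{s+\rho}\Big)^{\frac2{3q+1}}$$

calls. The claim follows from $s+\rho=2\Gamma/R_0^2$, $R_0\le\sqrt2R(\Gamma)/w$ and $2(q+1)\le3q+1$. ∎

The next lemma identifies a critical gap $\Gamma_*$. Above it, the cost grows more slowly than the square root of the gap. Below it, the cost falls faster than the square root.

**Lemma 3.7.** *Let $\Gamma>\Gamma_{\rm leaf}$, and set*

$$\bar s=\max\{s,\eta^2/\Gamma\},\quad\chi=\frac\eta{\bar sr},\quad\Gamma_*=\bar sr^2\max\{1,\chi^2\},\quad U=\max\{1,\chi^\beta\}.$$

*Then $\Gamma_*\le16\Gamma$, $\ U\sqrt{\Gamma/\Gamma_*}\le\mathcal N(\Gamma)$, and*

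$$B(\gamma)\lesssim U\min\{(\gamma/\Gamma_*)^\alpha,(\gamma/\Gamma_*)^\beta\}\qquad\text{for }\ \Gamma_{\rm leaf}<\gamma\le\Gamma.\tag{3.1}$$

*Moreover, $B(\Gamma)\lesssim1+\mathcal N(\Gamma)$ for every $\Gamma>0$.*

*Proof.* Write $R=R(\gamma)$ and $x=\gamma/\Gamma_*$. Since $\gamma\le\Gamma$, we have $R=\min\{\sqrt{\gamma/\bar s},\gamma/\eta\}$. Since $\gamma>\Gamma_{\rm leaf}$, we have $R>r/4$.

Suppose that $\chi\ge1$. Then $\Gamma_*=\eta^2/\bar s\le\Gamma$ and $R/r=\chi\min\{\sqrt x,x\}$. The last term of $B(\gamma)$ equals $\chi^\beta\min\{x^\alpha,x^\beta\}$. The other terms are $\lesssim\min\{(R/r)^{2\alpha},(R/r)^\beta\}$, which is at most the same quantity.

Suppose that $\chi<1$. Then $\Gamma_*=\bar sr^2$ and $\frac14<R/r\le\sqrt x$, so $x>\frac1{16}$. Also $MR^{q+1}/\gamma\le\chi x^{(q-1)/2}$. Hence $B(\gamma)\lesssim x^\alpha\lesssim x^\beta$. This proves (3.1) and $\Gamma_*\le16\Gamma$.

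In both cases,

$$U\sqrt{\Gamma/\Gamma_*}=\min\Big\{\frac{\sqrt{\Gamma\bar s}}\eta\,\chi,\ \frac{\sqrt{\Gamma\bar s}}\eta\,\chi^\beta\Big\}.$$

Both entries decrease as $\bar s$ increases, because $\beta>\frac12$. Replacing $\bar s$ by $s$ gives the first two terms of $\mathcal N(\Gamma)$. Replacing it by $\eta^2/\Gamma$ in the second entry gives the third term.

For $\Gamma>\Gamma_{\rm leaf}$, the last assertion follows by taking $\gamma=\Gamma$ in (3.1). For $\Gamma\le\Gamma_{\rm leaf}$, we have $R(\Gamma)\le\min\{r,\Gamma/\eta\}$, so $B(\Gamma)\le2$. ∎

### 3.2. Bisection

Consider a segment with gap $\Gamma$ on which every $\Psi_\theta$ is admissible. If $\Gamma>\Gamma_{\rm leaf}$, let $d_*$ be the least nonnegative integer with $\Gamma\le4^{d_*}\Gamma_*$, and put

$$w_d=\frac1{2(1+|d-d_*|)^2}.$$

These weights satisfy $\sum_d3w_d<4$ and $\prod_d(1+w_d^2)<2$.

**Algorithm 3.3** (Bisect). Start with the given segment at depth $0$. Process a segment at depth $d$ with gap $\gamma$ as follows, using the notation of Section 2 for that segment.

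1. If $\gamma\le\Gamma_{\rm leaf}$, set $\hat x(1/\theta)=\operatorname{Step}(\Phi_\theta,c)$ for all $\theta\in[a,b]$.
2. Otherwise, compute $y=\operatorname{Prox}(\Phi_{\bar\theta},\bar c,\gamma,w_d)$. Split the segment at $(\bar\theta,y)$ and process both halves at depth $d+1$.

Step 1 needs only the oracle output at $c$, which determines the Taylor polynomial of $\Phi_\theta$ for every $\theta$.

**Proposition 3.8.** *Suppose that both initial residuals have norm at most $E$. Then Bisect makes $\lesssim1+\mathcal N(\Gamma)$ calls, and $\|\nabla\Psi_\theta(\hat x(1/\theta))\|\le E+5\eta$ throughout the segment.*

*Proof.* Every run of Prox succeeds, by Lemmas 2.1(i) and 3.6(i). By Lemmas 2.1(ii) and 3.6(ii), splitting a segment with gap $\gamma$ at depth $d$ produces two nonnegative gaps whose sum is at most

$$\tfrac12(1+w_d^2)\gamma\le\tfrac58\gamma .$$

Hence the recursion terminates, all gaps are at most $\Gamma$, and the gaps at depth $d$ sum to at most $2^{1-d}\Gamma$.

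A new residual differs from the average of the two adjacent residuals by at most $3w_d\eta$. All residuals therefore have norm at most $E+4\eta$. On a final segment, Lemmas 2.1(i) and 3.4 give $\|\nabla\Phi_\theta(\hat x(1/\theta))\|\le\eta$. This proves the accuracy claim.

To count calls, assume that $\Gamma>\Gamma_{\rm leaf}$. There are at most $2^d$ segments at depth $d$. For $\kappa\in\{\alpha,\beta\}$, concavity gives

$$\sum_{\text{depth }d}(\gamma/\Gamma_*)^\kappa\le2^d\big(2\cdot4^{-d}\Gamma/\Gamma_*\big)^\kappa\le2^{1+d_*}\,2^{(1-2\kappa)(d-d_*)} .$$

Apply Lemma 3.6(iii) and (3.1), using $\alpha$ for $d\le d_*$ and $\beta$ for $d>d_*$. The number of calls is

$$\lesssim U2^{d_*}\sum_{i\ge0}(1+i)^2\big(2^{-(1-2\alpha)i}+2^{-(2\beta-1)i}\big)\lesssim U2^{d_*}.$$

Finally, $U2^{d_*}\lesssim U\sqrt{\Gamma/\Gamma_*}\le\mathcal N(\Gamma)$ by Lemma 3.7. ∎

### 3.3. Computational Guarantee for the Entire Path

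It remains to charge the work in each block to the decrease of $f$ across that block.

*Proof of Theorem 3.2.* Fix a block $j$. Since $c_j$ minimizes $\Psi_{a_j}-\langle\nabla\Psi_{a_j}(c_j),\cdot\rangle$, we have

$$\psi(c_j)-\psi(x)\le(a_{j+1}-a_j)\big(f(c_j)-f(x)\big)\quad\text{for all }x.\tag{3.2}$$

Thus $\psi$ is bounded below, and the doubling in Step 2 terminates by Lemma 3.6(i). Let $\Gamma'$ be the accepted value and $\rho$ its regularization weight. Put $\delta=(a_{j+1}-a_j)(f(c_j)-f(c_{j+1}))$.

If $\Gamma'=\bar\Gamma$, then (3.2) and Lemma 3.6(ii) give $\delta\ge-\bar\Gamma/8$. Otherwise the previous run failed, so

$$\psi(c_j)-\min\psi_\rho\ge\psi(c_j)-\min\psi_{2\rho}>\Gamma'/2,$$

and the same two facts give $\delta\ge3\Gamma'/8$.

The segment passed to Bisect has gap $\delta+\langle\nabla\psi(c_{j+1}),c_{j+1}-c_j\rangle\le\delta+\Gamma'/16$. In both cases, this gap and $\Gamma'$ are at most

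$$2\bar\Gamma+3\delta=t_j\bar\Gamma,\qquad t_j:=2+\frac{3J}\Delta\big(f(c_j)-f(c_{j+1})\big)\ge1 .$$

By Lemmas 3.6(iii) and 3.7, Proposition 3.8, and $\mathcal N(t\bar\Gamma)\le t^\beta\mathcal N(\bar\Gamma)$, block $j$ costs $\lesssim t_j(1+\mathcal N(\bar\Gamma))$ calls. Telescoping gives $\sum_jt_j\le5J$. Dividing $M,s,\bar\Gamma,\eta$ by $a_j$ shows that, with $\lambda=1/a_j$,

$$\mathcal N(\bar\Gamma)\asymp\mathcal N\big(L(1+\lambda),\mu+\lambda\sigma,\Delta T/J^2,\epsilon\big).$$

This proves the bound on $N$. For (1.1), set $q=2$ and use $L(1+\lambda)\le\bar L$, $\frac{1+\lambda}{\mu+\lambda\sigma}\le\tau$ and $T\le J$.

We turn to accuracy. The first residual has norm at most $a_0\epsilon/4$. Across block $i$, the residual changes by $\nabla\psi(c_{i+1})$, whose norm is at most $\frac32a_i\epsilon/13$. Also $\sum_{i\le j}a_i\le3a_j$, since either $J=1$ or $T/J>\frac12$. Proposition 3.8 now gives, on block $j$,

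$$\|\nabla\Psi_\theta(\hat x(1/\theta))\|\le\Big(\frac14+\frac{9/2+5}{13}\Big)a_j\epsilon\le\theta\epsilon .\qquad∎$$

## 4. Lower Complexity Bounds

**Theorem 4.1.** *Fix $q\ge2$, an interval $\Lambda$ with $T\ge1$, and any values of $L,\mu,\sigma,\Delta,\epsilon$. Suppose that a deterministic algorithm returns an $\epsilon$-accurate path within $N$ calls on every instance of Assumption 3.1, in every dimension. Then*

$$N+1\gtrsim\mathcal K:=\max_{\lambda\in\Lambda}\mathcal N\big(L(1+\lambda),\ \mu+\lambda\sigma,\ \Delta,\ \epsilon\big).$$

Theorem 3.2 gives $N\lesssim J+\sqrt J\,\mathcal K$. The two bounds therefore match when $T$ is bounded.

### 4.1. A Family of Instances

Fix $\lambda_*$ with $[\lambda_*/2,\lambda_*]\subset\Lambda$. In this section we set

$$M=L(1+\lambda_*),\quad s=\max\Big\{2(\mu+\lambda_*\sigma),\frac{10^7\epsilon^2}\Delta\Big\},\quad A=\frac{\sqrt{\Delta s}}\epsilon,\quad\chi=\frac\epsilon s\Big(\frac M\epsilon\Big)^{1/q}.$$

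Note that $A\ge3000$. Let $0<P\le\sqrt{\Delta/(2s)}$. Let $H\ge0$ have an $M$-Lipschitz $q$-th derivative, satisfy $\nabla^2H\succeq-\frac s2I$, and vanish on the ray $\{ze_1:z\le0\}$. Define

$$f=\frac H{1+\lambda_*}+\frac s2\|\cdot-Pe_1\|^2,\qquad\Omega=\frac H{1+\lambda_*}+\frac s{2\lambda_*}\|\cdot+Pe_1\|^2 .$$

With $t=\lambda/\lambda_*$, we have

$$\frac{\nabla F_\lambda(x)}{1+t}=a(\lambda)\nabla H(x)+s\big(x-\pi(\lambda)e_1\big),\qquad a(\lambda)=\frac{1+\lambda}{(1+\lambda_*)(1+t)},\quad\pi(\lambda)=P\,\frac{1-t}{1+t}.\tag{4.1}$$

On $[\lambda_*/2,\lambda_*]$, the weight $a(\lambda)$ lies in $[\frac13,1]$, and $\pi(\lambda)$ decreases from $P/3$ to $0$.

Take $x_0=\pi(\lambda_{\max})e_1$, which does not depend on $H$. This point minimizes $H$, so $\nabla F_{\lambda_{\max}}(x_0)=0$. Moreover, $f\ge0$ and $f(x_0)\le2sP^2\le\Delta$. The strong convexity moduli are at least $s/2\ge\mu$ and $s/(2\lambda_*)\ge\sigma$. Hence Assumption 3.1 holds.

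A standard bump argument handles small $\chi$.

**Proposition 4.2.** $N+1\gtrsim A\min\{1,\chi\}$.

*Proof.* Take $p=1$ and $P=\sqrt{\Delta/(2s)}$, and run the algorithm with $H=0$. Let $\varrho=C\max\{(\epsilon/M)^{1/q},\epsilon/s\}$, where $C\ge1$ is a large constant depending on $q$.

Suppose that $N+1<P/(12\varrho)$. Then $(0,P/3)$ contains an open interval of length $4\varrho$ with no query. Choose $\lambda\in[\lambda_*/2,\lambda_*]$ so that $\pi(\lambda)$ is its midpoint. By (4.1), $|\hat x(\lambda)-\pi(\lambda)|\le\varrho$.

Fix a smooth $b\ge0$ supported in $(-1,1)$ with $b'(0)=1$, and put $H(x)=5\epsilon\varrho\,b((x-\hat x(\lambda))/\varrho)$. For large $C$, this $H$ meets the requirements above. It leaves all oracle answers unchanged, so the output is the same. However, it changes $F_\lambda'(\hat x(\lambda))$ by $5\epsilon\frac{1+\lambda}{1+\lambda_*}\ge\frac52\epsilon$, so the output is no longer accurate. Thus $N+1\ge P/(12\varrho)\asymp A\min\{1,\chi\}$. ∎

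### 4.2. Many Hard Problems along One Path

We now place $m$ hard problems along the path, each with $k$ hidden directions. For $\zeta,z\in\mathbb R$ and $u\in\mathbb R^{m\times k}$, define

$$\ell_{ji}(\zeta,u)=j\zeta-\frac{j^2}2+\sqrt k\,u_{ji}-\frac ik,\qquad\varphi=\max\Big\{0,\max_{j\in[m],\,i\in[k]}\ell_{ji}\Big\},$$

$$\hat\varphi(z,u)=\min_\zeta\Big\{\tfrac12(z-\zeta)^2+\varphi(\zeta,u)\Big\}.$$

Let $\zeta(z,u)$ denote the minimizer. We use two elementary facts.

- **(F1)** If the difference of two convex functions on $\mathbb R$ takes values in an interval of length $\omega$, then their proximal points at $z$ and $z'$ differ by at most $\sqrt\omega+|z-z'|$. For $z=z'$, add the two strong convexity inequalities. The general case follows because proximal maps are nonexpansive.
- **(F2)** Deleting pieces of $\varphi$ that are strictly inactive at $\zeta(z,u)$ does not change $\hat\varphi(z,u)$. Indeed, $\zeta(z,u)$ remains a local, and hence global, minimizer.

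Fix a density $\kappa$ on $[-1/q,1/q]$ that is the square of a smooth compactly supported function. Its Fisher information $\mathcal I=\int(\kappa')^2/\kappa$ is finite. Put $\nu=1/(8k^{3/2})$, and let $K$ be the density of $\nu\xi$, where $\xi\in\mathbb R^{1+mk}$ has independent coordinates with density $\kappa$. Define

$$h=\hat\varphi*K*\dots*K\qquad(q\text{ factors of }K).$$

Thus $h(z,u)$ is an average of $\hat\varphi$ over the $\ell_\infty$-ball of radius $\nu$ around $(z,u)$.

**Lemma 4.3.** *The function $h$ is smooth, convex, nonnegative and nondecreasing in each $u_{ji}$. It satisfies $0\le\partial_zh\le m$, and $h(z,0)=0$ for $z\le0$. Moreover, $\|D^{q+1}h\|\le C_qk^{(3q+1)/2}$ for a constant $C_q$ depending only on $q$.*

*Proof.* Convexity, nonnegativity, monotonicity and the slope bounds pass from $\varphi$ to $\hat\varphi$ and then to $h$. If $z'\le\nu$ and $\|u'\|_\infty\le\nu$, then all $\ell_{ji}(z',u')$ are negative, so $\hat\varphi(z',u')=0$. This gives $h(z,0)=0$ for $z\le0$.

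The variables $(\kappa'/\kappa)(\xi_l)$ are independent, with mean zero and variance $\mathcal I$. By Cauchy–Schwarz, $\|\partial_vK\|_{L^1}\le\sqrt{\mathcal I}\,\|v\|/\nu$ for every direction $v$. For a unit vector $v=(v_z,v_u)$, write

$$\partial_v^{q+1}=\partial_v^{q-1}\,\partial_{(2v_z,v_u)}\,\partial_{(0,v_u)}+v_z^2\,\partial_v^{q-1}\partial_z^2 .$$

The weak derivatives of $\hat\varphi$ satisfy $|\partial_{(0,v_u)}\hat\varphi|\le\sqrt k$ and $|\partial_z^2\hat\varphi|\le1$. The latter holds because $\hat\varphi$ is a Moreau envelope in $z$. Placing each remaining derivative on a different factor $K$ gives $|\partial_v^{q+1}h|\lesssim\sqrt k\,\nu^{-q}+\nu^{1-q}\lesssim k^{(3q+1)/2}$. ∎

The next lemma limits what one query reveals.

**Lemma 4.4.** *Let $n_1,\dots,n_m\in\{0,\dots,k\}$, and suppose that $u_{ji}=0$ whenever $i>n_j$. There is a set $\mathcal J\subset\{j:n_j<k\}$ with $|\mathcal J|\le6$ such that, near $(z,u)$, the function $h$ depends only on $z$, the $u_{ji}$ with $i\le n_j$, and the $u_{j,n_j+1}$ with $j\in\mathcal J$.*

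*Proof.* Let $\zeta=\zeta(z,u)$. Among the indices with $n_j<k$, let $\mathcal J$ consist of the three smallest with $j\ge\zeta$ and the three largest with $j<\zeta$, or as many as exist.

Take $(z',u')$ within $\ell_\infty$-distance $2\nu$ of $(z,u)$, and put $\zeta'=\zeta(z',u')$. Replacing $u$ by $u'$ moves each piece by at most $1/(4k)$. So (F1) gives $|\zeta'-\zeta|\le\sqrt{1/2}+\frac14<1$. It also follows that every piece with $i\ge n_j+2$ lies strictly below $\ell_{j,n_j+1}$.

For each $j$ with $n_j<k$,

$$\ell_{j,n_j+1}(\zeta',u')=\tfrac12\zeta'^2-\tfrac12(\zeta'-j)^2+b_j\quad\text{with }b_j\in[-\tfrac54,0].$$

Suppose that $j\notin\mathcal J$. Let $j'$ be the second closest element of $\mathcal J$ to $\zeta$ on the same side as $j$. Then $j'$ lies between $\zeta'$ and $j$, and $|j-j'|\ge2$. Hence $(\zeta'-j)^2\ge(\zeta'-j')^2+4$, and $\ell_{j,n_j+1}$ is strictly inactive.

By (F2), all these pieces can be deleted throughout the ball of radius $2\nu$. Averaging proves the claim. ∎

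In contrast, minimizers involve many of the hidden coordinates.

**Lemma 4.5.** *Let $a\in[\frac13,1]$, and let $z=2j_0$ for an integer $6\le j_0\le m$. If $u=-a\nabla_uh(z,u)$, then $\|u\|\le2$, $\ \|u\|_1\ge\sqrt k/3$, and $u_{ji}=0$ whenever $|j-j_0|>5$.*

*Proof.* Monotonicity of $h$ gives $u\le0$. Write

$$\varphi(\zeta,u')=\max_{0\le j\le m}\{j\zeta-j^2/2+b_j(u')\},\qquad b_0=0,\quad b_j(u')=\max_i\{\sqrt k\,u'_{ji}-i/k\}.$$

Let $\varphi_0$ be the same maximum with all $b_j=0$. Suppose that $u'$ is within $\ell_\infty$-distance $2\nu$ of $u$ or of $0$. Bounding the maximum over $i$ below by the average gives $-\|u\|-\frac54\le b_j(u')\le0$. Together with convexity of $h$, this yields

$$\|u\|^2\le\langle\nabla_uh(z,u),-u\rangle\le h(z,0)-h(z,u)\le\|u\|+\tfrac54 .$$

Thus $\|u\|<\frac74$, and all $b_j(u')$ lie in $[-3,0]$.

The proximal point of $\varphi_0$ at $2j_0$ is $j_0$. For $(z',u')$ within $\ell_\infty$-distance $2\nu$ of $(z,u)$, (F1) shows that $\zeta'=\zeta(z',u')$ satisfies $|\zeta'-j_0|\le\sqrt3+\frac14<2$. An index $j$ that is active at $\zeta'$ satisfies $(\zeta'-j)^2\le(\zeta'-j_0)^2+6<10$, so $|j-j_0|\le5$.

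By (F2), we may delete all other indices, including $j=0$. This proves the support claim. Adding a constant $c$ to all coordinates of $u$ raises each remaining piece by $\sqrt k\,c$. The entries of $\nabla_uh(z,u)$ therefore sum to $\sqrt k$, and $\|u\|_1=a\sqrt k$. ∎

**Proposition 4.6.** *If $\chi$ exceeds a constant depending only on $q$, then $N\gtrsim A\chi^\beta$.*

*Proof.* Set

$$D=\frac{20\epsilon}s,\quad m'=\Big\lfloor\frac A{3000}\Big\rfloor,\quad m=11m',\quad P=9mD,\quad k=\Big\lfloor\Big(\frac{MD^{q-1}}{C_qs}\Big)^{\frac2{3q+1}}\Big\rfloor .$$

Then $2sP^2\le\Delta$, $m'\asymp A$, and $k\asymp\chi^\beta$ with $k\ge1$. Let $p=mk+N+2$. For orthonormal vectors $v_{ji}$ orthogonal to $e_1$, define

$$H(x)=sD^2h(z,u),\qquad z=\langle e_1,x\rangle/D,\quad u_{ji}=\langle v_{ji},x\rangle/D .$$

By Lemma 4.3, $H$ is convex and meets the requirements of Section 4.1.

By (4.1), the coordinates of the minimizer $x(\lambda)$ of $F_\lambda$ satisfy

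$$z=\pi(\lambda)/D-a(\lambda)\,\partial_zh(z,u),\qquad u=-a(\lambda)\nabla_uh(z,u).$$

They do not depend on the choice of the $v_{ji}$, and they are continuous in $\lambda$ by strong convexity. We have $z\le0$ at $\lambda_*$ and $z\ge2m$ at $\lambda_*/2$. For each $l\in[m']$, choose $\lambda_l\in[\lambda_*/2,\lambda_*]$ with $z=2(11l-5)$. By Lemma 4.5, the corresponding vector $u^l$ is supported on the indices $11l-10\le j\le11l$. These $m'$ ranges are disjoint.

We choose the $v_{ji}$ while the algorithm runs. Let $n_j$ count the vectors already fixed for index $j$, initially zero. At a query $x$, compute its coordinates along $e_1$ and the fixed vectors, and set the other $u_{ji}$ to zero. Take $\mathcal J$ from Lemma 4.4. For each $j\in\mathcal J$, fix a unit vector $v_{j,n_j+1}$ orthogonal to $e_1$, to all fixed vectors, and to all queries so far, including $x$. Vectors fixed later will also be orthogonal to $x$. By Lemma 4.4, the oracle answer at $x$ does not depend on them.

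At termination, at most $6N$ vectors are fixed. Suppose that $N\le m'k/864$. Then some range $l$ contains at most $k/144$ fixed vectors. Choose all remaining vectors as above, and also orthogonal to $\hat x(\lambda_l)$.

The fixed coordinates of $u^l$ have $\ell_1$-norm at most $2\sqrt{k/144}=\sqrt k/6$. The other coordinates have $\ell_1$-norm at least $\sqrt k/6$, and at most $11k$ of them are nonzero. Their Euclidean norm is therefore at least $1/(6\sqrt{11})>1/20$. It follows that

$$\|\nabla F_{\lambda_l}(\hat x(\lambda_l))\|\ge s\,\|\hat x(\lambda_l)-x(\lambda_l)\|>sD/20=\epsilon .$$

This contradiction gives $N>m'k/864$. ∎

*Proof of Theorem 4.1.* Propositions 4.2 and 4.6 give $N+1\gtrsim A\min\{\chi,\chi^\beta\}$. We compare this with $\mathcal N(M,\mu+\lambda_*\sigma,\Delta,\epsilon)$.

If $s=2(\mu+\lambda_*\sigma)$, then $A\chi$ and $A\chi^\beta$ are its first two terms, up to constants. Otherwise $A\asymp1$, and $\chi^\beta$ is its third term, up to a constant. In that case the bound follows when $\chi\ge1$, and it is trivial when $\chi<1$.

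Since $T\ge1$, every $\lambda\in\Lambda$ lies in some interval $[\lambda_*/2,\lambda_*]\subset\Lambda$. Replacing $\lambda_*$ by $\lambda$ changes $\mathcal N$ by a bounded factor. ∎

**Remark 4.7.** The additional hypotheses of [15] do not change the table in Section 1.1. In that setting, the argument of Lemma 4.3 also gives $\|\nabla^2h\|\lesssim k^2$. The hard instances therefore have Hessians of norm $\lesssim s+\epsilon^{2/7}$, which is at most $1$ when $\sigma$ and $\epsilon$ are small. On the level set $f\le f(x_0)\le1$, we then have $\|\nabla f\|\le\sqrt2$ and $\|\nabla\Omega-\nabla f\|\lesssim\sqrt s$. So these instances satisfy Assumption 3.2 of [15] with $L=1$ and $G=2$.

## 5. A Gradient-Only Variant

Lemma 2.1 does not use second derivatives, so proximal bisection also applies with a first-order oracle.

**Theorem 5.1.** *Let Assumption 3.1 hold with $q=1$, and put $\bar Z=\sqrt{\bar L\Delta T}/\epsilon$. A piecewise constant $\epsilon$-accurate path can be computed with $O(J+\bar Z\log^3(2+\bar Z))$ oracle calls.*

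*Proof.* Write $Z(\gamma)=\sqrt{M\gamma}/\eta$. We make three changes to the algorithm.

First, in Prox we apply Nesterov's accelerated gradient method to $\psi_\rho$, whose condition number is at most $Q=1+Z(\Gamma)^2/w^2$. After $i$ iterations, the objective error is at most $2(1-Q^{-1/2})^i$ times its initial value [18, Section 2.2]. We also have $\|\nabla\psi_\rho\|^2\le2Q\rho\,(\psi_\rho-\min\psi_\rho)$. Running $\lceil\sqrt Q\log(4Q/w^2)\rceil$ iterations therefore preserves Lemma 3.6(i) and (ii).

Second, Bisect stops when $Z(\gamma)^2\le\frac12$ and outputs $c$ on that segment. This suffices because $\|\nabla\Phi_\theta(c)\|^2\le2M\gamma\le\eta^2$.

Third, for initial gap $\Gamma$ we use $w_d=1/(2n)$, where $n=\lceil\log_{8/5}(2+2Z(\Gamma)^2)\rceil$. Gaps shrink by a factor of at least $8/5$ per level, so splits occur only at depths below $n$. The bounds on residuals and gaps in Proposition 3.8 remain valid.

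By Cauchy–Schwarz, the values $Z(\gamma)$ at one depth sum to at most $\sqrt2Z(\Gamma)$. A split costs $O(n^2Z(\gamma))$ calls, so Bisect costs $O(1+n^3Z(\Gamma))$ calls. The proof of Theorem 3.2 now applies with $\mathcal N(\Gamma)$ replaced by $Z(\Gamma)\log^3(2+Z(\Gamma))$, since this function grows by a factor $O(t^{2/3})$ when $\Gamma$ is multiplied by $t\ge1$. Finally, $Z(\bar\Gamma)=O(\bar Z/J)$ in every block. ∎

## 6. Conclusion

Proximal bisection replaces the $\tau/\epsilon$ bound of Liu and Grigas by $\min\{\tau^{1/2}\epsilon^{-1/2},\tau^{1/14}\epsilon^{-5/7},\epsilon^{-6/7}\}$ under weaker assumptions on $f$ and $\Omega$. On parameter ranges of constant logarithmic length, no deterministic method improves this by more than a constant factor. The exact dependence on $T$ and the corresponding lower bound for randomized algorithms are not settled here.
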